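\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\order}{\mathcal O}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Geom}{\mathrm{Geom}}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\title{Achieving Asymptotically Minimax Regret\\
in Multi-Armed Bandits with a Loss Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $K$-armed bandit game in which an adaptive adversary may play for any number of rounds but must leave some arm with cumulative loss at most $L$. \citet{aw09} posed the minimax analysis of this game as an open problem. Its value $V(K,L)$ is known for $L=0$, but for general $L$ the minimax regret $V(K,L)-L$ was known only up to logarithmic factors. For all $K\ge2$ and $L\ge1$, we prove that $V(K,L)=KM+\order(K\sqrt M)$, where $M$ is the expected maximum of $K$ independent $\Bin(L,1/K)$ variables, and that
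\[
V(K,L)-L=\Theta\left(\sqrt{KL\ln K}+\frac{K\ln K}{\ln(e+K\ln K/L)}\right).
\]
We also find the leading constant as $K\to\infty$ at every scale of $L$ except the transition scales $L=\Theta(K^{1-1/j})$, $j=1,2,\ldots$. For example, the minimax regret is asymptotic to $\sqrt{2KL\ln K}$ for $L\gg K\ln K$, to $K\ln K/\ln\ln K$ for $L=K$, and to $2K$ for $1\ll L\ll\sqrt K$. Our learner takes $\order(K)$ time per round. It builds loss estimators from a harmonic potential and samples so as to equalize their exponential moments. Our adversary uses random pauses to hide how much of each arm's budget it has spent.
\end{abstract}

\section{Introduction}

We study multi-armed bandits (MAB) against an adversary with a loss budget. In every round, the adversary assigns a loss in $[0,1]$ to each of $K$ arms, and the learner picks one arm and sees the loss of that arm alone. The adversary may react to earlier actions, and the game may last arbitrarily long. The only restriction is that some arm must finish with cumulative loss at most $L$. The value $V(K,L)$ is the smallest expected total loss that the learner can guarantee, and $V(K,L)-L$ is the minimax regret.

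With full information, this game is well understood. Hedge has loss at most $L+\sqrt{2L\ln K}+\ln K$ \citep{fs97}, and \citet{awy08} solved the game with binary losses exactly. Their solution is a coupon-collector process, in which unit losses are dealt to uniformly random arms until every arm exceeds the budget. \citet{aw09} then asked for a minimax analysis under bandit feedback. The case $L=0$ was solved by \citet{nhw19}, whose result gives $V(K,0)=K-1$. For general $L$, high-probability small-loss bounds give regret at most $\sqrt{KL}+K$ up to logarithmic factors \citep{lst18}, and \citet{gl16} give a lower bound of order $\sqrt{KL}$. The logarithms can be removed for pseudo-regret \citep{zhang26}. That guarantee, however, concerns an arm fixed in advance, whereas the adversary here may decide during play which arm to keep within budget. This leads to the following question.
\begin{center}
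\emph{What is the minimax regret of MAB with a loss budget,\\ and can an efficient learner attain it?}
\end{center}

We show that the answer is a maximum-load quantity. Let $B_1,\ldots,B_K$ be independent $\Bin(L,1/K)$ variables, and let $m$ be the usual Chernoff bound on their expected maximum, defined in Eq.~\eqref{eq:m}. Sections~\ref{sec:upper} and~\ref{sec:lower} prove that, for all $K\ge2$ and $L\ge0$,
\begin{equation}\label{eq:sandwich}
\E\Big[\max_{1\le i\le K}\,(KB_i+i-1)\Big]\;\le\;V(K,L)\;\le\;\big(\sqrt{Km}+\sqrt{K-1}\big)^2 .
\end{equation}
Both sides equal $K-1$ when $L=0$. In Section~\ref{sec:value}, we deduce the minimax regret up to universal constants for every $K$ and $L$. We also obtain the asymptotic equivalents in Table~\ref{tab:results}, using an additional elimination step for the first row. To our knowledge, even the order of the minimax regret in this game was previously unknown.

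\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Budget & Minimax regret, up to a factor $1+o(1)$\\
\midrule
$K^{1-1/j}\ll L\ll K^{1-1/(j+1)}$, fixed integer $j\ge1$ & $(j+1)K$\\
$K^{1-o(1)}\le L\ll K\ln K$ & $K\ln K/\ln(K\ln K/L)$\\
$L\sim cK\ln K$, fixed $c>0$ & $\phi^{-1}(1/c)\,L$\\
$L\gg K\ln K$ & $\sqrt{2KL\ln K}$\\
\bottomrule
\end{tabular}
\caption{The minimax regret as $K\to\infty$. Here $\phi(y)=(1+y)\ln(1+y)-y$ for $y\ge0$.}
\label{tab:results}
\end{table}

Our solution is asymptotic. We do not give exactly optimal strategies for finite $K$ and $L\ge1$. At the transition scales $L=\Theta(K^{1-1/j})$, which include constant $L$, we only place $V(K,L)/K$ between $j-o(1)$ and $j+1+o(1)$.

\subsection{Related work}

Minimax analyses with a loss budget go back to the binomial weights algorithm of \citet{cfhw96}. Under bandit feedback, most work has concerned small-loss upper bounds, either in expectation \citep{aago06,pl19,bs20,zhang26} or with high probability \citep{lst18,llwz20}. Our lower bound shows that the $\order(\sqrt{KL}+K)$ pseudo-regret bound of \citet{zhang26} cannot hold against the best arm in hindsight when the adversary is adaptive. The regimes in Table~\ref{tab:results} are those of the maximum load in the balls-into-bins problem \citep{rs98}.

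Our learner uses several known techniques. The potential $\sum_i1/r_i$ is related to the polynomial potentials of \citet{ab10}, and we update it in the manner of the barrier method of \citet{bss12}. Dropping arms of small weight is due to \citet{aago06}. From \citet{zhang26} we use the technique of reducing each weight by a multiple of its square root and charging the removed mass to the learner's own loss. Exponential supermartingales for biased estimators appear in \citet{acfs02}, \citet{ab10}, and \citet{neu15}. As a function of the sampling probability, our estimator has a logarithmic form like the one used by \citet{ab10}. The step that gives the sharp bound is a convexity argument, which shows that our estimators satisfy the same exponential-moment bound as under uniform sampling.

\section{Preliminaries}

Fix integers $K\ge2$ and $L\ge0$, and let $[K]\triangleq\{1,\ldots,K\}$. In round $t=1,\ldots,T$, the adversary chooses $\ell_t\in[0,1]^K$ using the past actions and its own randomness. Simultaneously, the learner draws an arm $I_t$ from a distribution $q_t$, and then observes $\ell_{t,I_t}$. Write
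\[
A_t\triangleq\sum_{s\le t}\ell_{s,I_s},\qquad L_{t,i}\triangleq\sum_{s\le t}\ell_{s,i},\qquad L_t^\star\triangleq\min_{i\in[K]}L_{t,i}.
\]
An adversary is \emph{admissible} if $L_T^\star\le L$ on every play. The value of the game is
\[
V(K,L)\triangleq\sup_{T\ge1}\ \inf_{\text{learner}}\ \sup_{\text{admissible adversary}}\E[A_T].
\]
The adversary can raise $L_T^\star$ to exactly $L$ by appending rounds in which all arms have the same loss. Hence $V(K,L)-L$ is also the minimax value of the expected regret $\E[A_T-L_T^\star]$ over admissible adversaries.

Our learners do not use $T$. Our adversary uses only binary losses, so all results hold for the binary game as well. It does not see the learner's private randomness. In the lower bound we may therefore take $q_t$ to be the conditional law of $I_t$ given the \emph{observed history} $(I_s,\ell_{s,I_s})_{s<t}$, which makes $q_t$ a function of that history.

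\paragraph{Notation.}
We write $e_i$ for the $i$-th basis vector, $\one$ for the all-ones vector, and $[x]_+=\max\{x,0\}$. The expectation $\E_t$ conditions on $\ell_t$ and everything before round $t$. The geometric law $\Geom(1/K)$ is supported on $\{1,2,\ldots\}$ and has mean $K$. The relation $a\ll b$ means $a/b\to0$. Throughout, $B_1,\ldots,B_K$ are independent $\Bin(L,1/K)$ variables, $\mu\triangleq L/K$, and $M\triangleq\E[\max_iB_i]$. Finally,
\begin{equation}\label{eq:m}
\psi(\theta)\triangleq\ln\left(1+\frac{e^\theta-1}{K}\right),\qquad
m\triangleq\inf_{\theta>0}\frac{\ln K+L\psi(\theta)}{\theta}.
\end{equation}
Since $e^{\theta M}\le\sum_i\E[e^{\theta B_i}]=Ke^{L\psi(\theta)}$, we have $M\le m$.

\section{An Upper Bound via Moment-Equalizing Sampling}\label{sec:upper}

We design the estimators first and the sampling distribution second. Section~\ref{sec:potential} constructs estimators whose sum, for every arm and on every play, is at least the learner's loss minus a fixed amount. Section~\ref{sec:sampling} chooses $q_t$ so that no arm is likely to have a large estimate and a small true loss.

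\subsection{From a Harmonic Potential to Loss Estimators}\label{sec:potential}

We use nonnegative weights $w_{t,i}$, play only arms of positive weight, and set
\begin{equation}\label{eq:estimator}
\wh\ell_t\triangleq\frac{\ell_{t,I_t}}{w_{t,I_t}}\,e_{I_t},\qquad \wh L_t\triangleq\sum_{s\le t}\wh\ell_s .
\end{equation}
Fix $\eta\in(0,1)$. Define the \emph{credit} of arm $i$ and the potential by
\[
r_{t,i}\triangleq\frac K\eta+\wh L_{t-1,i}-A_{t-1},\qquad \Phi(r)\triangleq\sum_{i=1}^K\frac1{r_i}.
\]
Initially $\Phi(r_1)=\eta$. We will keep all credits positive and $\Phi(r_t)\le\eta$. These conditions imply $r_{t,i}\ge1/\eta>1$, and hence
\begin{equation}\label{eq:cover}
A_T\le\frac{K-1}{\eta}+\wh L_{T,i}\qquad\text{for every }i\in[K].
\end{equation}

A unit loss of the learner lowers every credit by one, which raises the potential by some amount $d_t$. We choose $w_{t,i}$ so that adding $1/w_{t,i}$ to the credit of arm $i$ cancels this increase. If no finite addition suffices, we set $w_{t,i}=0$. Explicitly,
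\begin{equation}\label{eq:weights}
u_{t,i}\triangleq\frac1{r_{t,i}-1},\qquad
d_t\triangleq\Phi(r_t-\one)-\Phi(r_t)=\sum_{i=1}^K\frac{u_{t,i}}{r_{t,i}},\qquad
w_{t,i}\triangleq\left[\frac{u_{t,i}^2}{d_t}-u_{t,i}\right]_+ .
\end{equation}

\begin{lemma}\label{lem:potential}
Suppose that $r_t$ has positive coordinates and $\Phi(r_t)\le\eta$. Then $\sum_iw_{t,i}\ge1-\eta$. Moreover, if $w_{t,j}>0$ and $y\in[0,1]$, then $r'=r_t+y(e_j/w_{t,j}-\one)$ has positive coordinates and $\Phi(r')\le\Phi(r_t)$.
\end{lemma}

\begin{proof}
We omit the index $t$ and write $\Phi=\Phi(r)<1$. The identity $u_i=1/r_i+u_i/r_i$ gives
\[
\sum_iu_i=\Phi+d,\qquad \sum_iu_i^2=d+\sum_i\frac{u_i^2}{r_i}\ge d+\frac{d^2}{\Phi},
\]
where the inequality is Cauchy--Schwarz. Dropping the positive parts in Eq.~\eqref{eq:weights}, we obtain
\[
\sum_iw_i\ge1+\frac d\Phi-\Phi-d\ge1-\Phi\ge1-\eta .
\]
For the second claim, $w_j>0$ means that $u_j>d$, and then $1/w_j=1/(u_j-d)-1/u_j$. When $y=1$, we thus have $1/r'_j=u_j-d$ and $1/r'_i=u_i$ for $i\ne j$. These numbers are positive and sum to $\Phi$. The case $y\in[0,1]$ follows because $\Phi(\cdot)$ is convex on the positive orthant.
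\end{proof}

\subsection{Choosing the Sampling Distribution}\label{sec:sampling}

Eq.~\eqref{eq:cover} holds for any $q_t$ supported on the arms of positive weight. Taking $q_t$ proportional to $w_t$ would control the mean of each estimate. However, the adversary can keep within budget whichever arm happens to be overestimated the most, so we need to control upper tails.

Fix $\lambda>0$. If $w_{t,i}>0$ and $\ell_{t,i}=1$, then $\E_t[e^{\lambda\wh\ell_{t,i}}]=1+q_{t,i}(e^{\lambda/w_{t,i}}-1)$. We make this quantity equal across arms by setting
\begin{equation}\label{eq:sampling}
q_{t,i}\triangleq\frac{g(w_{t,i})}{Z_t},\qquad Z_t\triangleq\sum_{i=1}^Kg(w_{t,i}),\qquad
g(w)\triangleq\frac1{e^{\lambda/w}-1},\quad g(0)\triangleq0 .
\end{equation}
The common value is $1+1/Z_t$, so it remains to bound $Z_t$ from below. For $w>0$,
\[
g'(w)=\frac1\lambda\left(\frac{z}{\sinh z}\right)^2\qquad\text{with }z=\frac{\lambda}{2w}.
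\]
Since $z/\sinh z$ decreases in $z$, this derivative increases in $w$. As $g$ is also continuous at zero, it is increasing and convex on $[0,\infty)$. Uniform weights are therefore the worst case. Writing $\lambda=(1-\eta)\theta/K$ with $\theta>0$, Jensen's inequality and Lemma~\ref{lem:potential} give
\begin{equation}\label{eq:normalizer}
Z_t\ge K\,g\left(\frac{1-\eta}{K}\right)=\frac{K}{e^\theta-1},
\qquad\text{that is,}\qquad 1+\frac1{Z_t}\le e^{\psi(\theta)} .
\end{equation}

Algorithm~\ref{alg:main} collects these choices. It uses $\order(K)$ arithmetic operations and exponentials per round, and its distribution changes only after a nonzero loss.

\begin{algorithm}[ht]
\caption{Harmonic Potential with Moment-Equalizing Sampling}\label{alg:main}
\DontPrintSemicolon
\KwIn{number of arms $K\ge2$, parameters $\eta\in(0,1)$ and $\theta>0$.}
Set $\lambda=(1-\eta)\theta/K$ and $r_1=(K/\eta)\one$\;
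\For{$t=1,2,\ldots$}{
Compute $w_t$ from $r_t$ by Eq.~\eqref{eq:weights}\;
Compute $q_t$ from $w_t$ by Eq.~\eqref{eq:sampling}\;
Play $I_t\sim q_t$ and receive $\ell_{t,I_t}$\;
Update $r_{t+1}=r_t+\ell_{t,I_t}\,(e_{I_t}/w_{t,I_t}-\one)$\;
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $T$ and every adaptive adversary, admissible or not, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:mean}
\E[A_T]\le\frac{K-1}{\eta}+\frac{K}{1-\eta}\cdot\frac{\ln K+\psi(\theta)\E[L_T^\star]}{\theta}.
\end{equation}
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
A_T\le\frac{K-1}{\eta}+\frac{K}{1-\eta}\cdot\frac{\ln(K/\delta)+\psi(\theta)L_T^\star}{\theta}.
\end{equation}
In particular, $V(K,L)\le(\sqrt{Km}+\sqrt{K-1})^2$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
By Lemma~\ref{lem:potential} and induction, the credits stay positive, $\Phi(r_t)\le\eta$, and $Z_t>0$. Thus the algorithm is well defined, and Eqs.~\eqref{eq:cover} and~\eqref{eq:normalizer} hold. If $w_{t,i}>0$, concavity of $x\mapsto x^{\ell_{t,i}}$ gives
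\[
\E_t\big[e^{\lambda\wh\ell_{t,i}}\big]
\le\Big(\E_t\big[e^{\lambda\ind\{I_t=i\}/w_{t,i}}\big]\Big)^{\ell_{t,i}}
=\left(1+\frac1{Z_t}\right)^{\ell_{t,i}}\le e^{\psi(\theta)\ell_{t,i}} .
\]
If $w_{t,i}=0$, the same bound holds because $\wh\ell_{t,i}=0$. Hence $\exp(\lambda\wh L_{t,i}-\psi(\theta)L_{t,i})$ is a supermartingale for every $i$, and
\[
X\triangleq\sum_{i=1}^K\exp\big(\lambda\wh L_{T,i}-\psi(\theta)L_{T,i}\big)
\qquad\text{satisfies}\qquad\E[X]\le K .
\]
Applying Eq.~\eqref{eq:cover} to an arm that attains $L_T^\star$ gives, on every play,
\[
A_T\le\frac{K-1}{\eta}+\frac{\ln X+\psi(\theta)L_T^\star}{\lambda}.
\]
Jensen's inequality now yields Eq.~\eqref{eq:mean}, and Markov's inequality yields Eq.~\eqref{eq:tail}. For the last claim, substitute $L_T^\star\le L$ in Eq.~\eqref{eq:mean}, take the infimum over $\theta$, and use $\inf_{\eta\in(0,1)}\{a/\eta+b/(1-\eta)\}=(\sqrt a+\sqrt b)^2$ for $a,b\ge0$.
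\end{proof}

\section{A Lower Bound via Hidden Losses}\label{sec:lower}

We next prove the first inequality in Eq.~\eqref{eq:sandwich}. The adversary gives a loss to at most one arm per round, and a polynomial horizon suffices to come within one of the bound.

\begin{theorem}\label{thm:lower}
Let $Y\triangleq\max_{i\in[K]}(KB_i+i-1)$. For every integer $D\ge1$, every $T\ge K^2(L+1)D^3$, and every learner, there is an admissible adversary with $\ell_t\in\{0,e_1,\ldots,e_K\}$ such that
\[
\E[A_T]\ge\E[Y]-\frac{3K^4(L+1)^2}{D}.
\]
In particular, $V(K,L)\ge\E[Y]\ge\max\{KM,\ L+K-1\}$.
\end{theorem}

Call a round a \emph{hit} if the learner's loss in it is one. Some arm is always played with probability at least $1/K$, so a hit should cost at most a $\Geom(1/K)$ amount of that arm's budget. The next lemma says that the adversary can pay this cost without revealing it. The learner then cannot tell which arms are still within budget.

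\begin{lemma}\label{lem:phase}
Fix a learner, an observed history, and an integer $D\ge1$. There is a randomized procedure for the adversary, called a \emph{phase}, that depends only on these three objects, uses loss vectors in $\{0,e_1,\ldots,e_K\}$, and ends at the next hit. It can be coupled with a pair $(H,\Gamma)$ such that:
\begin{enumerate}
\item[(a)] $H$ is a sequence of at most $KD^3$ action--loss pairs in which the last loss is one and all others are zero. The variable $\Gamma\sim\Geom(1/K)$ is independent of $H$.
\item[(b)] With probability at least $1-3K^2/D$, the learner observes exactly $H$ during the phase, and the loss vectors of the phase sum to at most $\Gamma e_J$ coordinatewise. Here $J$ is the last action in $H$.
\end{enumerate}
\end{lemma}

We derive the theorem from this lemma and then describe the phase.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Extend the learner arbitrarily beyond round $T$. Consider first an adversary that runs one phase after another, with fresh randomness, and ignores the budget. Define a reference sequence by drawing $(H_h,\Gamma_h)$ from the law in Lemma~\ref{lem:phase} for the history $H_1\cdots H_{h-1}$. By (a), the $\Gamma_h$ are i.i.d.\ $\Geom(1/K)$ and independent of the entire sequence $(H_h)$. Let $J^{(h)}$ be the last action in $H_h$.

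Fix $1\le s\le K(L+1)$, and couple the actual play with the reference sequence one phase at a time. With probability at least $1-3sK^2/D$, the $s$-th hit occurs at a time $\tau_s\le sKD^3\le T$, and
\begin{equation}\label{eq:spent}
L_{\tau_s,i}\le C_i\triangleq\sum_{h\le s:\,J^{(h)}=i}\Gamma_h\qquad\text{for all }i\in[K].
\end{equation}

Let $n_i$ be the number of terms in $C_i$, and let $F(n)\triangleq\Prob(B_1\le n)$. A sum of $n$ independent $\Geom(1/K)$ variables exceeds $L$ exactly when the first $L$ underlying trials contain fewer than $n$ successes. Conditioning on $(H_h)$ therefore gives
\[
\Prob\Big(\min_iC_i>L\Big)=\E\left[\prod_{i=1}^KF(n_i-1)\right].
\]
The binomial mass function is log-concave, and so is its sequence of partial sums $F$. Thus $F(a)F(b)\le F(a+1)F(b-1)$ for integers $a<b$. Subject to $\sum_in_i=s$, the product is consequently largest when the $n_i$ differ by at most one.

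One such choice is the number $\bar n_i$ of occurrences of $i$ among the first $s$ terms of $1,2,\ldots,K,1,2,\ldots$. The $(B_i+1)$-th occurrence of $i$ is at position $KB_i+i$, so $B_i<\bar n_i$ if and only if $KB_i+i\le s$. Hence
\begin{equation}\label{eq:alive}
\Prob\Big(\min_iC_i>L\Big)\le\prod_{i=1}^K\Prob(KB_i+i\le s)=\Prob(Y<s).
\end{equation}

To make the adversary admissible, let it switch to zero losses forever as soon as its next loss vector would make $L_t^\star>L$. If $L_{\tau_s}^\star\le L$ in the original play, nothing changes up to time $\tau_s$. Eqs.~\eqref{eq:spent} and~\eqref{eq:alive} then give
\[
\Prob(A_T\ge s)\ge\Prob(Y\ge s)-\frac{3sK^2}{D}.
\]
Since $Y<K(L+1)$, summing over $s$ proves the first claim. The second follows by letting $D\to\infty$ and using $Y\ge K\max_iB_i$ and $Y\ge KB_K+K-1$.
\end{proof}

\subsection{Proof Sketch of Lemma~\ref{lem:phase}}\label{sec:phase}

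The \emph{target} of round $t$ is the smallest index $J_t$ that maximizes $q_{t,i}$, so $q_{t,J_t}\ge1/K$. An \emph{attempt} in round $t$ sets $\ell_t=e_{J_t}$ with probability $1/(Kq_{t,J_t})$, and $\ell_t=0$ otherwise. It produces a hit with probability exactly $1/K$.

For each arm $i$, list the rounds of the phase whose target is $i$, and cut this list into consecutive \emph{blocks} of $D^2$ rounds, numbered from one. The adversary draws a waiting time $W_i$ uniformly from $[D]$ for each arm, and marks a uniformly random position in each block. All these draws are independent. It makes an attempt at the marked position of block $b$ of arm $i$ whenever $b>W_i$, and it plays $\ell_t=0$ in all other rounds. The phase ends at the first hit.

The long blocks hide the failed attempts, since one attempt at a random position barely changes the law of a block. The waiting time hides their number, since adding a geometric variable barely changes the law of $W_i$. It also makes it unlikely that two different arms receive attempts in the same phase. Appendix~\ref{app:phase} gives the full proof, in which each of these three errors is at most $K^2/D$.

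\section{Minimax Regret for Every Budget}\label{sec:value}

We now compare the two sides of Eq.~\eqref{eq:sandwich}. For $L\ge1$, define
\[
\mathcal R(K,L)\triangleq L\,\phi^{-1}\left(\frac{K\ln K}{L}\right),\qquad\text{where }\phi(y)=(1+y)\ln(1+y)-y\ \text{ for }y\ge0.
\]
We have $\phi^{-1}(\rho)\sim\sqrt{2\rho}$ as $\rho\to0$ and $\phi^{-1}(\rho)\sim\rho/\ln\rho$ as $\rho\to\infty$. By continuity, $\phi^{-1}(\rho)=\Theta(\sqrt\rho+\rho/\ln(e+\rho))$ on $(0,\infty)$, so
\begin{equation}\label{eq:rate}
\mathcal R(K,L)=\Theta\left(\sqrt{KL\ln K}+\frac{K\ln K}{\ln(e+K\ln K/L)}\right).
\end{equation}
With these asymptotics, the following theorem gives the last three rows of Table~\ref{tab:results}.

\begin{theorem}\label{thm:value}
For all $K\ge2$ and $L\ge1$, with universal constants,
\[
V(K,L)=KM+\order(K\sqrt M)\qquad\text{and}\qquad V(K,L)-L=\Theta(\mathcal R(K,L)).
\]
If $K\to\infty$ and $L\ge K^{1-o(1)}$, then $V(K,L)-L=(1+o(1))\,\mathcal R(K,L)$.
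\end{theorem}

The proof uses the following estimates for the binomial law, which are proved in Appendix~\ref{app:binomial}.

\begin{lemma}\label{lem:binomial}
Let $L\ge1$ and $\varepsilon_K\triangleq(K-1)/\phi(K-1)=\order(1/\ln K)$. Then $m\ge1$, and:
\begin{enumerate}
\item[(a)] $\mathcal R(K,L)/(1+\varepsilon_K)\le Km-L\le\mathcal R(K,L)$.
\item[(b)] $(m-\mu)^2\ge\frac m4\min\{m,\ln K\}$.
\item[(c)] $M\ge m-5\sqrt m$.
\item[(d)] If $\mu\ge1$, then $M\ge\mu+\sqrt\mu/4$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Theorems~\ref{thm:upper} and~\ref{thm:lower}, Lemma~\ref{lem:binomial}(c), and $m\ge1$ give
\begin{equation}\label{eq:close}
Km-5K\sqrt m\le KM\le V(K,L)\le Km+3K\sqrt m .
\end{equation}
Part (c) also gives $m\le2M+25$, while $M\ge1-(1-1/K)^{KL}\ge1-1/e$. Thus $m=\order(M)$, which proves the first claim.

Let $R\triangleq V(K,L)-L$. Subtracting $L=K\mu$ in Eq.~\eqref{eq:close} and using part (b), we get
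\begin{equation}\label{eq:relative}
\left|\frac{R}{Km-L}-1\right|\le\frac{5\sqrt m}{m-\mu}\le\frac{10}{\sqrt{\min\{m,\ln K\}}}.
\end{equation}
With part (a), this shows that $R=\order(\mathcal R(K,L))$. For the reverse bound, Theorem~\ref{thm:lower} gives $R\ge K-1\ge K/2$ and $R\ge K(M-\mu)$. Hence $K\sqrt\mu\le4R$, by the first inequality if $\mu<1$ and by part (d) otherwise. Since $5\sqrt m\le5\sqrt\mu+(m-\mu)/2+13$, Eq.~\eqref{eq:close} yields
\[
\tfrac12(Km-L)\le R+5K\sqrt\mu+13K\le47R .
\]
Part (a) now gives $R=\Omega(\mathcal R(K,L))$.

Finally, suppose that $K\to\infty$ and $L\ge K^{1-o(1)}$. Then $\mathcal R(K,L)/K\to\infty$ by Eq.~\eqref{eq:rate}, so $m\to\infty$ by part (a). The right side of Eq.~\eqref{eq:relative} and $\varepsilon_K$ both tend to zero, which proves the last claim.
\end{proof}

\subsection{Budgets Polynomially Smaller than the Number of Arms}

When $L\le K^{1-\Omega(1)}$, the quantity $m$ is bounded, and the error in Eq.~\eqref{eq:close} has the same order as the value. Away from the transition scales, the lower bound $\E[Y]$ is still asymptotically exact. To match it, we eliminate most arms before running Algorithm~\ref{alg:main}.

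\begin{theorem}\label{thm:steps}
Fix an integer $j\ge1$. If $K\to\infty$ and $K^{1-1/j}\ll L\ll K^{1-1/(j+1)}$, then $V(K,L)=(j+1+o(1))K$.
\end{theorem}

\begin{proof}
Fix $\epsilon\in(0,1/2)$ and let $n\triangleq\lceil\epsilon K\rceil$. We prove both bounds up to $\order((j+1)\epsilon K)+o(K)$ and then let $\epsilon\to0$.

For the lower bound, we have $L\to\infty$ and $L/K\to0$, so
\[
n\,\Prob(B_1\ge j)\ge n\binom LjK^{-j}\left(1-\frac1K\right)^L\longrightarrow\infty .
\]
With probability $1-o(1)$, some $i>K-n$ therefore has $B_i\ge j$, in which case $Y\ge(j+1)K-n$. Theorem~\ref{thm:lower} gives the claim.

For the upper bound, set $\eta=1/2$ and $\theta=\ln K/(j+1)$. For large $K$, the assumption on $L$ gives $Le^\theta\le n$. The learner proceeds in three stages.
\begin{enumerate}
\item Play uniformly among the remaining arms. After each round, give the played arm a \emph{strike} with probability $\ell_{t,I_t}$, and remove an arm at its $(j+1)$-th strike. Stop when $n$ arms remain.
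\item Run Algorithm~\ref{alg:main} on these $n$ arms until the loss incurred in this stage exceeds $8(j+1)n$.
\item Run a new copy of Algorithm~\ref{alg:main} on all $K$ arms.
\end{enumerate}
The expected loss of the first stage equals the expected number of strikes, which is at most $(j+1)K$. The second stage costs at most $8(j+1)n+1$. Since $L\psi(\theta)\le Le^\theta/K\le1$, Eq.~\eqref{eq:mean} bounds the expected loss of the third stage by $8(j+1)K$, conditionally on any history that reaches it. It remains to show that this stage is reached with probability $o(1)$.

Let $N_{t,i}$ count the strikes of arm $i$ up to round $t$, and let $z\triangleq n/L\ge1$. Arm $i$ receives a strike in round $t$ with conditional probability at most $\ell_{t,i}/n$. Hence $z^{N_{t,i}}\exp(-(z-1)L_{t,i}/n)$ is a supermartingale. If arm $i$ is removed and $L_{T,i}\le L$, its final value is at least $z^{j+1}/e$. By Markov's inequality and a union bound,
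\[
\Prob(\text{some arm with }L_{T,i}\le L\text{ is removed})\le eK\left(\frac Ln\right)^{j+1}\le\frac{e}{\epsilon^{j+1}}\cdot\frac{L^{j+1}}{K^j}=o(1).
\]
Outside this event, admissibility ensures that a remaining arm has loss at most $L$. Apply Eq.~\eqref{eq:tail} to the second stage with $n$ arms and $\delta=1/K$, treating all losses after that stage as zero. When a remaining arm has loss at most $L$, the right side is at most
\[
2n+2n\cdot\frac{\ln(nK)+1}{\theta}\le8(j+1)n .
\]
So the third stage is reached with probability at most $o(1)+1/K$.
\end{proof}

The value $V(K,L)$ is nondecreasing in $L$ and at least $K-1$. Theorem~\ref{thm:steps} therefore also gives $j-o(1)\le V(K,L)/K\le j+1+o(1)$ when $L=\Theta(K^{1-1/j})$.

\section{Conclusion}

The value of the bandit game with a loss budget is $KM+\order(K\sqrt M)$, where $M$ is an expected maximum load. This is a bandit counterpart of the coupon-collector solution of the full-information game. Our bounds give the order of the minimax regret for all $K$ and $L$. They also give its leading constant for large $K$ outside the transition scales, and efficient learners attain that constant. The constants at the transition scales, the constants for fixed $K$, and exactly optimal strategies for finite games remain open.

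\section*{AI Disclosure}
This manuscript, including its proofs, was prepared by an AI system and has not been independently refereed.

\begin{thebibliography}{99}

\bibitem[Abernethy and Warmuth(2009)]{aw09}
J.~Abernethy and M.~K. Warmuth. Minimax games with bandits. In \emph{COLT} (open problem), 2009.

\bibitem[Abernethy et~al.(2008)]{awy08}
J.~Abernethy, M.~K. Warmuth, and J.~Yellin. When random play is optimal against an adversary. In \emph{COLT}, 2008.

\bibitem[Allenberg et~al.(2006)]{aago06}
C.~Allenberg, P.~Auer, L.~Gy\"orfi, and G.~Ottucs\'ak. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. In \emph{ALT}, 2006.

\bibitem[Audibert and Bubeck(2010)]{ab10}
J.-Y. Audibert and S.~Bubeck. Regret bounds and minimax policies under partial monitoring. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem[Auer et~al.(2002)]{acfs02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

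\bibitem[Batson et~al.(2012)]{bss12}
J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41(6), 2012.

\bibitem[Boucheron et~al.(2013)]{blm13}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Bubeck and Sellke(2020)]{bs20}
S.~Bubeck and M.~Sellke. First-order Bayesian regret analysis of Thompson sampling. In \emph{ALT}, 2020.

\bibitem[Cesa-Bianchi et~al.(1996)]{cfhw96}
N.~Cesa-Bianchi, Y.~Freund, D.~P. Helmbold, and M.~K. Warmuth. On-line prediction and conversion strategies. \emph{Machine Learning}, 25, 1996.

\bibitem[Freund and Schapire(1997)]{fs97}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1), 1997.

\bibitem[Gerchinovitz and Lattimore(2016)]{gl16}
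S.~Gerchinovitz and T.~Lattimore. Refined lower bounds for adversarial bandits. In \emph{NeurIPS}, 2016.

\bibitem[Lee et~al.(2020)]{llwz20}
C.-W. Lee, H.~Luo, C.-Y. Wei, and M.~Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. In \emph{NeurIPS}, 2020.

\bibitem[Lykouris et~al.(2018)]{lst18}
T.~Lykouris, K.~Sridharan, and \'E.~Tardos. Small-loss bounds for online learning with partial information. In \emph{COLT}, 2018.

\bibitem[Nakamura et~al.(2019)]{nhw19}
A.~Nakamura, D.~P. Helmbold, and M.~K. Warmuth. Mistake bounds on the noise-free multi-armed bandit game. \emph{Information and Computation}, 269:104453, 2019.

\bibitem[Neu(2015)]{neu15}
G.~Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In \emph{NeurIPS}, 2015.

\bibitem[Pogodin and Lattimore(2019)]{pl19}
R.~Pogodin and T.~Lattimore. On first-order bounds, variance and gap-dependent bounds for adversarial bandits. In \emph{UAI}, 2019.

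\bibitem[Raab and Steger(1998)]{rs98}
M.~Raab and A.~Steger. ``Balls into bins'': a simple and tight analysis. In \emph{RANDOM}, 1998.

\bibitem[Zhang(2026)]{zhang26}
M.~Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

\end{thebibliography}

\appendix

\section{Omitted Details in Section~\ref{sec:lower}}\label{app:phase}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
We use the phase defined in Section~\ref{sec:phase} and compare it with an ideal experiment.

\paragraph{The real experiment.}
Whatever has happened before, an attempt in round $t$ is a hit with probability $1/K$. Given that it fails, the learner observes loss zero and its action has law
\[
q'_t\triangleq\frac{q_t-e_{J_t}/K}{1-1/K}.
\]
We may therefore draw the outcomes of all attempts in advance. Let $G_i$ be the index of the first successful attempt on arm $i$. The $G_i$ are i.i.d.\ $\Geom(1/K)$ and independent of the waiting times and marked positions.

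Put $S_i\triangleq W_i+G_i$. Call the marked position of block $S_i$ the \emph{terminal position} of arm $i$, and call its blocks $S_i-G_i+1,\ldots,S_i-1$ \emph{failed blocks}. Given $S$, $G$, and the marked positions, the observations $H$ are generated as follows.
\begin{itemize}
\item The first round at a terminal position yields $(J_t,1)$ and ends the phase.
\item A round at the marked position of a failed block yields $(I_t,0)$ with $I_t\sim q'_t$.
\item Every other round yields $(I_t,0)$ with $I_t\sim q_t$.
\end{itemize}

\paragraph{The ideal experiment.}
We make two changes: we set $S_i=W_i$, and we use $q_t$ in every nonterminal round. Now $H$ is independent of $G$. If $J$ is its last action, then $\Gamma\triangleq G_J$ has law $\Geom(1/K)$ and is independent of $H$. The terminal position of each arm lies among the first $D^3$ rounds with that target, so $H$ has length at most $KD^3$. The ideal pair $(H,\Gamma)$ thus satisfies (a).

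\paragraph{Distance between the experiments.}
We claim that the two laws of $(S,G,H)$ are within $2K^2/D$ in total variation. Given $G_i$, the laws of $W_i+G_i$ and $W_i$ are within $G_i/D$. The two laws of $(S,G)$ are therefore within $\sum_i\E[G_i]/D=K^2/D$.

Next, fix a value of $(S,G)$ from the real experiment, and fix the terminal positions. Let $P$ be the real conditional law of $H$, and let $Q$ be its law when $q_t$ is used in every nonterminal round. For such a round, put $\zeta_t\triangleq q'_{t,I_t}/q_{t,I_t}\in[0,2]$. Under $Q$, this variable has conditional mean one. For each failed block $\beta$, define
\[
\bar\zeta_\beta\triangleq1+\frac1{D^2}\sum_{t\in\beta}(\zeta_t-1)\ge0,
\]
where the sum runs over the rounds of $\beta$ that occur before the phase ends.

Given the marked positions, the likelihood ratio of $H$ with respect to $Q$ is the product of $\zeta_t$ over the marked positions of failed blocks that are reached. These positions are independent and uniform, so averaging over them gives $dP/dQ=\prod_\beta\bar\zeta_\beta$.

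Whether round $t$ belongs to $\beta$ is determined before that round. Thus the sum defining $\bar\zeta_\beta$ is a martingale under $Q$, with at most $D^2$ nonzero increments, each of absolute value at most one. It follows that $\E_Q[(\bar\zeta_\beta-1)^2]\le1/D^2$. Using $[1-\prod_\beta x_\beta]_+\le\sum_\beta[1-x_\beta]_+$ for nonnegative $x_\beta$, we obtain
\[
\mathrm{TV}(P,Q)=\E_Q\bigg[\Big[1-\prod_\beta\bar\zeta_\beta\Big]_+\bigg]
\le\sum_\beta\E_Q|1-\bar\zeta_\beta|\le\sum_{i=1}^K\frac{G_i-1}{D}.
\]
The right side has expectation at most $K^2/D$. Adding the two errors proves the claim.

\paragraph{Attempts on other arms.}
Let $b_i$ be the number of blocks of arm $i$ begun during the phase. Let $\mathcal C$ be the event that $b_i\le S_i-G_i$ for every $i\ne J$. This event is determined by $(S,G,H)$. In the real experiment, it implies that there are $G_J$ attempts on arm $J$ and none on any other arm. The loss vectors then sum to at most $G_Je_J$.

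We bound the probability that $\mathcal C$ fails in the ideal experiment. That experiment can be generated by first running the learner on zero losses for $KD^3$ rounds, independently of $S$, $G$, and the marked positions. We then cut the run at the first terminal position and replace its last entry by a hit.

Fix $i$. On the uncut run, let $\tilde b_i$ be the number of blocks of arm $i$ begun before any other arm reaches its terminal position. If no other arm does so, count up to the end of the run. Then $\tilde b_i$ is independent of $(S_i,G_i)$. If $J\ne i$, we have $b_i=\tilde b_i$, and also $b_i\le S_i$ because arm $i$ has not reached its terminal position. Consequently,
\[
\Prob(J\ne i,\ b_i>S_i-G_i)\le\Prob\big(\tilde b_i\le S_i<\tilde b_i+G_i\big)\le\frac{\E[G_i]}{D}=\frac KD,
\]
since $S_i$ is uniform on $[D]$ and independent of $(\tilde b_i,G_i)$. By a union bound, $\mathcal C$ fails with probability at most $K^2/D$.

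Under a maximal coupling, the real and ideal triples $(S,G,H)$ coincide and satisfy $\mathcal C$ with probability at least $1-3K^2/D$. This proves (b).
\end{proof}

\section{Omitted Details in Section~\ref{sec:value}}\label{app:binomial}

\begin{proof}[Proof of Lemma~\ref{lem:binomial}]
Since $\ln K+L\psi(\theta)\ge\ln(K-1+e^\theta)\ge\theta$, we have $m\ge1$. Let $I(x)\triangleq\sup_{\theta>0}\{\theta x-L\psi(\theta)\}$. By Eq.~\eqref{eq:m}, $x\le m$ if and only if $I(x)\le\ln K$. We have $I(x)=\infty$ for $x>L$, and
\[
I(x)=x\ln\frac x\mu+(L-x)\ln\frac{L-x}{L-\mu}\qquad\text{for }x\in[\mu,L].
\]
On this interval, $I$ increases continuously from $0$ to $L\ln K$. Hence $\mu<m\le L$ and $I(m)=\ln K$.

Write $m=\mu(1+y)$ with $0<y\le K-1$. Then
\[
I(m)=\mu\phi(y)+(L-m)\ln\frac{L-m}{L-\mu}+(m-\mu).
\]
Applying $1-1/z\le\ln z\le z-1$ to the logarithm, and using continuity if $m=L$, gives
\begin{equation}\label{eq:poisson}
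\mu\phi(y)\le\ln K\le\mu\phi(y)+\frac{\mu y^2}{K-1}.
\end{equation}
We also use that $\phi(y)/y^2=\int_0^1\frac{1-s}{1+sy}\,ds$ is decreasing in $y$ and at most $1/2$.

\paragraph{Part (a).}
Since $y\le K-1$, monotonicity gives $y^2/(K-1)\le\varepsilon_K\phi(y)$. By Eq.~\eqref{eq:poisson} and convexity of $\phi$,
\[
\phi(y)\le\frac{K\ln K}{L}\le(1+\varepsilon_K)\phi(y)\le\phi\big((1+\varepsilon_K)y\big).
\]
Apply $\phi^{-1}$, multiply by $L$, and note that $Ly=Km-L$.

\paragraph{Part (b).}
If $m\ge2\mu$, then $(m-\mu)^2\ge m^2/4$. Otherwise, Eq.~\eqref{eq:poisson} gives $\ln K\le\frac32\mu y^2$, and so $(m-\mu)^2=\mu^2y^2\ge\frac23\mu\ln K\ge\frac13m\ln K$.

\paragraph{Part (c).}
Let $x\triangleq m-2\sqrt m$. If $x\le\mu$, the claim follows from $M\ge\mu$. Otherwise $\mu<x<L$, and there is $\theta>0$ for which the tilted law $Q(b)\triangleq e^{\theta b-L\psi(\theta)}\Prob(B_1=b)$ is $\Bin(L,x/L)$. This law has mean $x$ and variance at most $m$. By Chebyshev's inequality, it gives mass at least $3/4$ to $[m-4\sqrt m,m]$. For $b\le m$, Eq.~\eqref{eq:m} gives $e^{\theta b-L\psi(\theta)}\le K$. Thus $\Prob(B_1\ge m-4\sqrt m)\ge3/(4K)$, and $B_{\max}\triangleq\max_iB_i$ satisfies
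\begin{equation}\label{eq:median}
\Prob\big(B_{\max}\ge m-4\sqrt m\big)\ge1-e^{-3/4}>\tfrac12 .
\end{equation}

The Efron--Stein inequality states that a function $f$ of independent variables satisfies $\mathrm{Var}(f)\le\sum_a\E[(f-f_a)^2]$, whenever each $f_a$ does not depend on the $a$-th variable \citep[Chapter~3]{blm13}. View $B_{\max}$ as a function of $KL$ Bernoulli variables, and obtain $f_a$ by setting the $a$-th one to zero. This lowers the maximum by at most one, and does so for at most $B_{\max}$ indices $a$. Hence $\mathrm{Var}(B_{\max})\le M\le m$. Cantelli's inequality now gives $\Prob(B_{\max}\ge M+\sqrt m)\le1/2$. Comparing with Eq.~\eqref{eq:median} shows that $m-4\sqrt m<M+\sqrt m$.

\paragraph{Part (d).}
The difference $\Delta\triangleq B_1-B_2$ is a sum of $L$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $v=2\mu(1-1/K)\ge\mu\ge1$, and $\E[\Delta^4]\le3v^2+v\le4v^2$. H\"older's inequality gives $\E|\Delta|\ge v^{3/2}/\sqrt{\E[\Delta^4]}\ge\sqrt\mu/2$. Therefore $M\ge\E[\max\{B_1,B_2\}]=\mu+\E|\Delta|/2\ge\mu+\sqrt\mu/4$.
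\end{proof}

\end{document}
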